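\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cA}{\mathcal A}
\newcommand{\xd}{\xi_{\mathsf d}}
\newcommand{\tx}{\tilde\xi}
\newcommand{\gl}{\underline g}
\newcommand{\ub}{\bar\upsilon}

\begin{document}
\title{High-order Asymptotics of the Least Input for Approximation-free Prescribed Performance Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how much input is needed to impose a prescribed performance on an unknown nonlinear system of order $n$. The systems are single-input integrator chains with a Lipschitz drift, a positive control coefficient bounded away from zero, and a bounded disturbance and reference. All known bounds are held fixed as $n$ grows. Suppose that the $j$th derivative of the initial error is at most $E\nu^j$ in modulus, and that $Ee^{\nu t}$ first crosses the performance bound, transversally, at time $T$. Then the logarithm of the least worst-case input amplitude is
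\[
n\ln\frac{2n}{\pi T}-\Big(\frac{\pi^2}{12}\,n\ln^2n\Big)^{1/3}+O(n^{1/3}).
\]
The lower bound holds even when the model and the future are known. The upper bound is attained by the approximation-free law of Mishra and Jagtap, retuned around a Butterworth filtered error. For steps from rest, with no known upper bound on the control coefficient, the same law needs at least $(\pi/2)^{n-o(n)}$ times more input with any filtered error whose poles are real and negative, including the usual binomial one. For every $n\ge2$, necessary and sufficient conditions on peak error and peak input are also given. They agree up to factors polynomial in $n$ and an additive allowance for the uncertainty.
\end{abstract}

\section{INTRODUCTION}

A tracking controller is usually asked to respect two kinds of constraints. A prescribed performance constraint (PPC) confines the tracking error to a funnel, and a prescribed input constraint (PIC) limits the actuator amplitude. The two compete. A designer therefore wants to know the least amplitude that a given funnel requires, and whether a simple controller can work with that amplitude when the plant is unknown.

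Without a PIC, funnel control \cite{IRS} and prescribed performance control \cite{BR08,BR14} enforce a PPC for large classes of systems, and they can do so without approximating the dynamics. With a PIC, one group of methods widens the funnel when the actuator saturates \cite{Berger,TB26,Ni26}. Another group keeps the funnel and imposes a feasibility condition on the amplitude \cite{HIR,LT,MJ,MJ25}. These conditions are sufficient ones, and the large amplitudes demanded by conditions of this kind remain a concern in recent work \cite{Ni26}.

The starting point here is the design of Mishra and Jagtap \cite{MJ}. It feeds one filtered tracking error through one bounded nonlinearity. The filter is the customary binomial one, $(d/dt+a)^{n-1}$ \cite{SL}, and the amplitude required in \cite{MJ} grows very quickly with the order $n$. This growth could come from the estimates, from the choice of filter, from the absence of a model, or from the problem itself. Telling these causes apart takes a lower bound over all inputs and a controller that matches it. Lower bounds are known for peaking under linear feedback \cite{SK,PS} and for exact rest-to-rest transfers \cite{Sch}. Extremal functions for derivative bounds on a half-line are characterized in \cite{SC}. To our knowledge, the growth of the least amplitude for a PPC has not been determined.

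This paper answers the question at high order, for the system class of Section II. Its contributions are as follows.
\begin{enumerate}
\item For a fixed funnel with a transversal first crossing, the first two terms of the logarithm of the least amplitude are found (Theorem \ref{th:main}). They depend on the specification only through the crossing time $T$.
\item Both terms are attained by the memoryless controller
\[
\upsilon=-\frac{2\ub}{\pi}\arctan\Big(\frac{\pi}{2\ub}\tan\frac{\pi r}{2\psi_r}\Big),\qquad r=B_{n-1}\Big(\frac1\Omega\frac{d}{dt}\Big)\tx,
\]
where $\tx$ is the tracking error and $B_{n-1}$ is the Butterworth polynomial. Thus neither a model nor preview improves either term.
\item For steps from rest and a control coefficient with no known upper bound, this law needs exponentially more input with any filter whose poles are real and negative, however it is tuned (Theorem \ref{th:real}).
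\item For every $n\ge2$, an explicit curve locates the trade-off between peak error and peak input, up to polynomial factors and an additive allowance (Theorem \ref{th:peak}). If the initial errors fill a cube and the initial funnel width is free, the least amplitude is $(1.7916\ldots)^n\,n^{O(1)}$ (Corollary \ref{cor:cat}).
\end{enumerate}

Several ingredients are borrowed. The bounded nonlinearity and the use of a virtual constraint on $r$ come from \cite{MJ}. Butterworth polynomials \cite{But} are known to arise in quadratic optimal control \cite{KS}. The link between attenuation and delay goes back to Bode \cite{Bode}, and Airy fronts are classical in dispersive propagation \cite{Bri}. The square of the constant $1.7916\ldots$ appears in Kalyabin's work on extension from a half-line in quadratic Sobolev norms \cite{Kal}. The main new tool is Lemma \ref{lem:dom}, which shows that the Butterworth front is extremal, up to a constant, under \emph{amplitude} bounds.

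Section II formulates the problem and Section III gives the controller. Section IV develops the required properties of the filter. Section V states and proves the theorems. Section VI compares the results with earlier designs, and Section VII concludes.

\section{Preliminaries and Problem Formulation}

\textbf{Notations:} $D=d/dt$, $\hat z$ is the Laplace transform of $z$, and $\|z\|_p$ is its $\mathcal L^p$ norm. In convolutions, signals on $[0,\infty)$ are extended by zero. The letters $c$ and $C$ denote positive constants that do not depend on the order and may change from line to line. We put $0^0=1$ and
\[
\Theta(x)=\frac2\pi\int_0^x\frac{\arctan t}{t}\,dt .
\]
Thus $\Theta(1)=2\mathsf G/\pi$, where $\mathsf G$ is Catalan's constant.

For $n\ge2$, consider the system
\begin{equation}\label{sys}
\dot\xi_j=\xi_{j+1}\quad(1\le j<n),\qquad \dot\xi_n=f(\boldsymbol\xi)+g(\boldsymbol\xi)\upsilon+d,
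\end{equation}
with state $\boldsymbol\xi\in\mathbb R^n$, scalar input $\upsilon$, and unknown $f$, $g$ and $d$. The desired output is $\xd$, and the tracking error is $\tx=\xi_1-\xd$. The PPC is $|\tx(t)|<\psi(t)$ and the PIC is $|\upsilon(t)|\le\ub$, both for all $t\ge0$.

\begin{assumption}\label{a1}
$|f(0)|\le f_0$, and $f$ has Lipschitz constant $k_l>0$ in the $p^*$ norm of $\mathbb R^n$, where $1\le p^*\le\infty$.
\end{assumption}
\begin{assumption}\label{a2}
$g$ is locally Lipschitz and $0<\gl\le g\le\bar g$. The bound $\gl$ is known. The bound $\bar g$ is finite but unknown, and may differ from plant to plant.
\end{assumption}
\begin{assumption}\label{a3}
$d$ is piecewise continuous and $|d(t)|\le\bar d$.
\end{assumption}
\begin{assumption}\label{a4}
$\xd\in C^n$ and $|\xd^{(j)}(t)|\le\bar\xi_{\mathsf d}$ for $0\le j\le n$.
\end{assumption}
\begin{assumption}\label{a5}
$|\tx^{(j)}(0)|\le E\nu^j$ for $0\le j<n$, where $E>0$ and $\nu\ge0$.
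\end{assumption}

Assumptions \ref{a1}--\ref{a4} describe the class of \cite{MJ}, with the regularity of $g$ and the bounds on $f(0)$ and $\xd^{(n)}$ made explicit. In Assumption \ref{a5}, $\nu=0$ describes steps from rest and $\nu=1$ describes a cube of initial errors. The constants $f_0,k_l,\gl,\bar d,\bar\xi_{\mathsf d},E,\nu$ do not depend on $n$.

An \emph{instance} is a choice of $f,g,d,\xd,\boldsymbol\xi(0)$ satisfying Assumptions \ref{a1}--\ref{a5}. The \emph{nominal instance} is
\begin{equation}\label{nom}
f=0,\quad g=\gl,\quad d=0,\quad \xd=0,\quad \tx^{(j)}(0)=E\nu^j\quad(0\le j<n).
\end{equation}
Theorems \ref{th:main} and \ref{th:real} concern a fixed funnel of the following kind.

\begin{assumption}\label{a6}
$\psi$ is a bounded $C^1$ function, independent of $n$, with $\inf\psi>0$ and $\psi(0)>E$. There is a first time $T<\infty$ at which $\psi(T)=Ee^{\nu T}$, and $\dot\psi(T)<\nu\psi(T)$.
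\end{assumption}

The usual funnel $\psi_0e^{-\mu t}+\psi_\infty$, with positive parameters and $\psi(0)>E$, satisfies this assumption whenever $\nu>0$ or $E>\psi_\infty$.

Two thresholds will be compared. Let $\upsilon_n^{\rm full}(\psi)$ be the infimum of all $\ub$ such that every instance admits a measurable input meeting the PPC and the PIC. This input may depend on the whole instance. Let $\upsilon_n^{\rm af}(\psi)$ be the infimum of all $\ub$ such that one tuning of the controller of Section III meets both constraints for all instances. Clearly $\upsilon_n^{\rm full}\le\upsilon_n^{\rm af}$. The problem is to determine how these thresholds grow with $n$.

\section{Controller Design}

For $m\ge1$, put $\gamma=\pi/(2m)$ and $\theta_k=(2k-1-m)\gamma$. The Butterworth polynomial is
\begin{equation}\label{but}
B_m(s)=\prod_{k=1}^m(1+se^{i\theta_k})=\sum_{j=0}^m\beta_js^j,\qquad
\beta_j=\prod_{l=1}^j\frac{\cos((l-1)\gamma)}{\sin(l\gamma)} .
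\end{equation}
It satisfies $\beta_j=\beta_{m-j}>0$ and
\begin{equation}\label{fac}
B_m(s)B_m(-s)=1+(-s^2)^m .
\end{equation}
Define its delay $\tau$ and, for $m\ge3$, its front width $w$ by
\begin{equation}\label{tw}
\tau=\frac1{\sin\gamma}=\frac{2m}\pi+O(m^{-1}),\qquad w^3=\frac1{\sin3\gamma}=\frac{2m}{3\pi}+O(m^{-1}).
\end{equation}

The controller uses $m=n-1$ and a bandwidth $\Omega\ge\max(1,\nu)$. The filtered error and its virtual performance constraint (VPC) are
\begin{align}
r&=B_m(D/\Omega)\tx=\sum_{j=0}^m\beta_j\Omega^{-j}\tx^{(j)},\label{r}\\
\psi_r(t)&=\psi_{r0}e^{-n^2\Omega t}+\psi_{r\infty},\qquad \psi_{r0}=EB_m(\nu/\Omega),\qquad 0<\psi_{r\infty}\le\psi_{r0}/n^2.\label{vpc}
\end{align}
Assumption \ref{a5} gives $|r(0)|\le\psi_{r0}<\psi_r(0)$. On the domain $|r|<\psi_r$, the input is given by the law of \cite{MJ},
\begin{equation}\label{u}
\upsilon=-\frac{2\ub}{\pi}\arctan\Big(\frac{\pi}{2\ub}\tan\frac{\pi r}{2\psi_r}\Big).
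\end{equation}
Its sign is opposite to that of $r$, and $|\upsilon|$ increases to $\ub$ as $|r|/\psi_r$ increases to $1$.

For a funnel satisfying Assumption \ref{a6} and large $n$, the bandwidth will be
\begin{equation}\label{tune}
\Omega=\frac{\tau-w(\ell-K)}{T},\qquad \ell=(\ln n)^{2/3},
\end{equation}
where $K$ is a sufficiently large constant that does not depend on $n$.

\section{Preliminaries for the Stability Analysis}

In this section $B=B_m$, $h$ is the impulse response of $1/B$, and $H(t)=\int_0^th$ is its step response. Lemmas \ref{lem:B}--\ref{lem:free} bound the signals of the filter. Lemmas \ref{lem:front} and \ref{lem:gate} describe their shape, and Lemma \ref{lem:dom} compares the filter with arbitrary motions.

\begin{lemma}\label{lem:B}
\begin{enumerate}
\item[(a)] $|B(i\omega)|^2=1+\omega^{2m}$. The zeros of $B$ have modulus $1$, real part at most $-1/m$, and sum $-\tau$. Also $\tau=\beta_{m-1}\le m$.
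\item[(b)] For $0\le x\le1$, $B'(x)\le mB(x)$ and $\frac12e^{m\Theta(x)}\le B(x)\le2e^{m\Theta(x)}$.
\item[(c)] If $m\ge3$, then $w^3\le m\le5w^3$ and, for $|s|\le1/2$,
\begin{equation}\label{exp}
\ln B(s)=\tau s-\tfrac13(ws)^3+Q(s),\qquad Q(0)=0,\quad |Q'(s)|\le2m|s|^4 .
\end{equation}
\item[(d)] For $0\le\omega<1$, the phase of $B(i\omega)$ is $\vartheta(\omega)=\sum_{j\ \rm odd}\omega^j/(j\sin j\gamma)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from \eqref{but}, \eqref{fac} and $\cos\theta_k\ge\sin\gamma\ge1/m$.

Every zero is at distance at least $1$ from $x\ge0$, so $B'(x)/B(x)\le m$. Next, $\ln B(x)=\sum_k\varphi(\theta_k)$ with $\varphi(\theta)=\frac12\ln(1+x^2+2x\cos\theta)$. This is a midpoint sum for $\frac m\pi\int_{-\pi/2}^{\pi/2}\varphi=m\Theta(x)$, where the integral is evaluated by expanding $\ln|1+xe^{i\theta}|$ in powers of $x$. The error is at most the total variation of $\varphi$, which is at most $\ln2$. This proves (b).

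For $|s|<1$,
\[
\ln B(s)=\sum_{j\ge1}(-1)^{j-1}\frac{c_j}{j}s^j,\qquad c_j=\sum_ke^{ij\theta_k}.
\]
The $c_j$ are real and $|c_j|\le m$. Unless $2m$ divides $j$, we have $c_j=\sin(j\pi/2)/\sin(j\gamma)$. This gives (c) and (d), with $m\le5w^3$ following from $\sin3\gamma\le3\gamma$.
\end{proof}

\begin{lemma}\label{lem:norm}
Every solution of $B(D)z=0$ on $[0,\infty)$ satisfies
\[
\|z\|_\infty\le\sqrt{2m}\,\|z\|_2,\qquad \|\dot z\|_2\le3m\|z\|_2,\qquad \|z\|_1\le8m\|z\|_2 .
\]
Moreover, $\|h^{(j)}\|_2\le1$ for $0\le j<m$.
\end{lemma}
\begin{proof}
Give the complex solution space the $\mathcal L^2$ inner product, and let $v$ represent evaluation at $0$. Integration by parts gives $D+D^*=-vv^*$. Taking traces gives $\|v\|^2=2\tau\le2m$. Shifting a solution forward in time does not increase its norm, so the first inequality follows.

In a Schur basis, $D$ is a diagonal matrix of norm $1$ plus a strictly triangular part of $-vv^*$. Hence $\|D\|\le1+2\tau\le3m$.

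Write $\hat z=N/B$ with $\deg N<m$, and put $\sigma=1/(2m^2)$. The function $N(s)/B(-s)$ belongs to the Hardy space of the left half-plane and has modulus $|\hat z|$ on the imaginary axis. On the line $\re s=-\sigma$, every zero of $B$ is at distance at least $1/(2m)$, so
\[
|B(-s)/B(s)|=|B(s+2\sigma)/B(s)|\le(1+2/m)^m\le e^2.
\]
Parseval's identity gives $\|e^{\sigma t}z\|_2\le e^2\|z\|_2$. The Cauchy--Schwarz inequality then gives $\|z\|_1\le e^2m\|z\|_2$.

Finally, $\|h^{(j)}\|_2^2=\frac1\pi\int_0^\infty\frac{\omega^{2j}}{1+\omega^{2m}}\,d\omega\le\frac2\pi$ for $j<m$.
\end{proof}

\begin{lemma}\label{lem:free}
Let $B(D)z=0$ and $|z^{(j)}(0)|\le\epsilon^j$ for $0\le j<m$, where $0\le\epsilon\le1$. Then
\[
\|z^{(j)}\|_\infty\le5(m+1)^2B(\epsilon)\quad(0\le j\le m),\qquad \|z^{(m+1)}\|_\infty\le15(m+1)^3B(\epsilon).
\]
\end{lemma}
\begin{proof}
Suppose first that $\epsilon\ge1/m$. Put $x_j=z^{(j)}(0)$ for $j<m$ and $x_j=0$ for $j\ge m$. Let $X=\sum_jx_js^{-j-1}$, and split $BX=N+Y$ into its polynomial and strictly proper parts. Then
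\begin{equation}\label{split}
\hat z=\frac NB=X-\frac YB,\qquad Y=\sum_{l=0}^{m-1}y_ls^{-l-1},\qquad y_l=\sum_k\beta_kx_{k+l},
\end{equation}
and $|y_l|\le\epsilon^lB(\epsilon)$. For $j\le m$, the transform of $z^{(j)}$ is
\[
\frac{s^jN}{B}-\sum_{k<j}x_ks^{j-k-1}=\sum_{k\ge j}x_ks^{j-k-1}-\frac{s^jY}{B}.
\]
Let $s=i\omega$, so that $|s^j/B|\le1$. If $|\omega|\le\epsilon$, then $|N|\le B'(\epsilon)\le mB(\epsilon)$, and the left side has modulus at most $2mB(\epsilon)$. If $|\omega|\ge\epsilon$, the right side has modulus at most $2mB(\epsilon)/|\omega|$. Therefore
\[
\|z^{(j)}\|_2^2\le\frac4\pi m^2B(\epsilon)^2(\epsilon+1/\epsilon)\le\frac4\pi(m+1)^3B(\epsilon)^2 .
\]
If $\epsilon<1/m$, apply this with $1/m$ in place of $\epsilon$ and use $B(1/m)\le e$. In both cases $\|z^{(j)}\|_2\le3.1(m+1)^{3/2}B(\epsilon)$. Lemma \ref{lem:norm} completes the proof.
\end{proof}

The shape of the step response is given by the Airy integral
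\[
\cA(\zeta)=\int_{-\zeta}^\infty\Ai(x)\,dx .
\]
The properties of $\cA$ used below are collected in the Appendix.

\begin{lemma}\label{lem:front}
Write $t=\tau+w\zeta$. For all large $m$ and all $\zeta\le0$,
\begin{equation}\label{front}
|H(t)-\cA(\zeta)|\le Cm^{-2/3},\qquad |H(t)|\le Ce^\zeta,\qquad \int_0^t|h|\le\cA(\zeta)+Cm^{-2/3}.
\end{equation}
Moreover, $H(\tau+w\zeta)\to\cA(\zeta)$ as $m\to\infty$, uniformly in $\zeta\in\mathbb R$.
\end{lemma}
\begin{proof}
With $s=(1+iy)/w$, Laplace inversion and the contour integral for $\Ai$ give
\[
wh(t)-\Ai(-\zeta)=\frac1{2\pi}\int_{\mathbb R}e^{(1+iy)\zeta}\Big(\frac{e^{\tau s}}{B(s)}-e^{(1+iy)^3/3}\Big)dy .
\]
On the imaginary axis, $\re Q=\frac12\ln(1+\omega^{2m})\ge0$. Hence, for $|s|\le1/5$, \eqref{exp} gives
\[
\re Q(s)\ge-2m|s|^4/w\ge-\tfrac25(1+y^2).
\]
In this range both terms in the bracket have modulus at most $e^{1-y^2/2}$. Their difference is therefore at most $|Q(s)|e^{1-y^2/2}\le Cw^{-2}(1+|y|)^5e^{-y^2/2}$.

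In the right half-plane, $\ln|B|$ is the Poisson integral of $\frac12\ln(1+\omega^{2m})$. This function is even and increases with $|\omega|$, and the Poisson kernel is even and unimodal. So $|B(s)|$ increases with $|y|$, and the bracket is $O(e^{-cw^2})$ for $1/5\le|s|\le3$. For $|s|\ge3$ we have $|e^{\tau s}/B(s)|\le e^{\tau/w}(|s|-1)^{-m}$, whose integral is exponentially small. The tail of the Gaussian term is also negligible. Altogether
\[
|wh(t)-\Ai(-\zeta)|\le Cw^{-2}e^\zeta .
\]
Integrating in $\zeta$ gives \eqref{front}.

For the last assertion, use Fourier inversion in the form
\[
H(t)=\frac12+\frac1\pi\int_0^\infty\frac{\sin(\omega t-\vartheta(\omega))}{\omega\sqrt{1+\omega^{2m}}}\,d\omega ,
\]
and compare it with \eqref{Aint} after substituting $y=w\omega$. Fix $L>0$ and $0<\delta<1/2$. On $[0,L/w]$ the phases differ by $O(m\omega^5)$, whatever $t$ is. The corresponding parts of the two integrals thus differ by $o(1)$, uniformly in $t$.

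On $[L/w,1-\delta]$, Lemma \ref{lem:B}(d) gives $\vartheta''\ge w^3\omega\ge w^2L$ for large $m$, because the terms with $j<2m$ are positive and the rest are exponentially small. Van der Corput's lemma \cite[Ch.~VIII, \S1.2]{Stein} states that $|\int ae^{i\varphi}|\le C\Lambda^{-1/2}\max a$ when $|\varphi''|\ge\Lambda$ and $a$ is smooth, positive and decreasing. This part of the integral is therefore $O(L^{-3/2})$, uniformly in $t$. The same bound holds for the part $y\ge L$ of \eqref{Aint}. The part $\omega\ge1-\delta$ is at most $2\delta+1/m$. Let $m\to\infty$, and then $L\to\infty$ and $\delta\to0$.
\end{proof}

The next lemma says that a free response follows its Taylor polynomial until time $\tau$ and is then switched off by the step response.

\begin{lemma}\label{lem:gate}
Fix $c_0\ge1$. Let $z$ be as in Lemma \ref{lem:free} with $\epsilon=c_0/m$, and let $p$ be its Taylor polynomial of degree $m-1$ at $0$. For all large $m$ and all $t\ge0$,
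\[
\big|z(t)-p(\min(t,\tau))+p(\tau)H(t)\big|\le Cm^{-2/3},
\]
where $C$ depends only on $c_0$.
\end{lemma}
\begin{proof}
Let $q(t)$ be the expression inside the modulus. It is continuous and integrable, and $q(0)=0$. It suffices to bound $\int|\hat q(i\omega)|\,d\omega$. Put $Y_*=\sum_lp^{(l)}(\tau)s^{-l-1}$. The transform of $p\,1_{[0,\tau]}$ is $X-e^{-\tau s}Y_*$, so \eqref{split} gives
\begin{equation}\label{qhat}
\hat q=\frac{Y_*-Y}{B}-\Big(Y_*-\frac{p(\tau)}s\Big)\Big(\frac1B-e^{-\tau s}\Big).
\end{equation}
By \eqref{exp}, $B(s)-e^{\tau s}=O(m^{-2})$ on the circle $|s|=2\epsilon$. Cauchy's estimates then give
\[
|y_l-p^{(l)}(\tau)|\le\epsilon^l\sum_k|\beta_k-\tau^k/k!|\,\epsilon^k\le C\epsilon^lm^{-2}.
\]
Also $|p^{(l)}(\tau)|\le C\epsilon^l$. For $|s|\ge2\epsilon$ it follows that
\[
|Y_*-Y|\le\frac C{m^2|s|},\qquad \Big|Y_*-\frac{p(\tau)}s\Big|\le\frac C{m|s|^2}.
\]
On the imaginary axis, $|1/B-e^{-\tau s}|\le C\min(1,m|\omega|^3)$. The two terms of \eqref{qhat} therefore contribute $O(m^{-2}\ln m)$ and $O(m^{-2/3})$ to the integral over $|\omega|\ge2\epsilon$.

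The function $\hat q$ is analytic in $|s|<1$, and \eqref{qhat} shows that it is $O(1/m)$ on $|s|=2\epsilon$. By the maximum principle, the remaining interval contributes $O(m^{-2})$.
\end{proof}

Fix a smooth probability density $\chi_0$ with support in $(0,1)$, and put $\chi(t)=w^{-1}\chi_0(t/w)$.

\begin{lemma}\label{lem:dom}
Let $m\ge3$. Let $z\in C^{m-1}(\mathbb R)$ be bounded and vanish for $t\le0$, and let $z^{(m-1)}$ be Lipschitz. Then
\[
|(\chi*z)(t)|\le C\big(\|z\|_\infty+\|z^{(m)}\|_\infty\big)\int_0^t|h|\qquad(t\ge0),
\]
where $C$ depends only on $\chi_0$.
\end{lemma}
\begin{proof}
Put $v=B(D)(\chi*z)$. Both $v$ and $\chi*z$ vanish for $t\le0$, so $\chi*z=h*v$. It remains to bound $\|v\|_\infty$. By \eqref{fac},
\[
B(-D)v=\chi*z+(-1)^m\chi^{(m)}*z^{(m)} .
\]
These functions are bounded, and $B(-i\omega)$ never vanishes. Dividing their Fourier transforms by $B(-i\omega)$ gives $v=k_0*z+(-1)^mk_m*z^{(m)}$, where $k_j$ has Fourier transform $(i\omega)^j\hat\chi(i\omega)/B(-i\omega)$.

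We claim that $\|k_j\|_1\le C$ for $j=0$ and $j=m$. Translations and mass-preserving dilations leave the $\mathcal L^1$ norm unchanged. We may therefore replace the transform of $k_j$ by
\[
K_j(y)=\hat\chi_0(iy)M_j(y),\qquad M_j(y)=\frac{(i\omega)^je^{-i\tau\omega}}{B(-i\omega)},\qquad \omega=y/w .
\]
By the Cauchy--Schwarz and Parseval relations, $\|k_j\|_1\le C(\|K_j\|_2+\|K_j'\|_2)$. Lemma \ref{lem:B}(a) gives $|M_j|\le1$ and
\[
|M_j'(y)|\le\frac1w\Big|\frac{B'}{B}(-i\omega)-\tau\Big|+\frac mw\min(1,|\omega|^{m-1}).
\]
For $|y|\le w/2$, \eqref{exp} bounds the right side by $3m\omega^2/w\le15y^2$. For $|y|\ge w/2$, use $|B'/B|\le m^2$ on the imaginary axis to bound it by $3m^2/w\le C|y|^5$. Since $\hat\chi_0(iy)$ and its derivative decrease faster than any power of $y$, the claim follows.
\end{proof}

\begin{remark}
Lemma \ref{lem:dom} does not assume that $z$ is produced by a linear system. If a motion starts from zero and is bounded together with its $m$th derivative, its local averages are dominated by the Butterworth front. This is why one filter governs both bounds in Theorem \ref{th:main}.
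\end{remark}

\section{Stability Analysis and Optimality}

The first theorem holds at every order. Define
\[
P_n(\Omega)=Ee^{n\Theta(\nu/\Omega)},\qquad U_n(\Omega)=\Omega^nP_n(\Omega),\qquad \Delta_n=f_0+\bar d+(1+nk_l)\bar\xi_{\mathsf d}.
\]

\begin{theorem}\label{th:peak}
Let Assumptions \ref{a1}--\ref{a5} hold, and let $n\ge2$ and $\Omega\ge\max(1,\nu)$.
\begin{enumerate}
\item[(i)] Suppose that
\begin{equation}\label{pic}
\gl\,\ub\ge80n^3(1+k_l)U_n(\Omega)+\Delta_n .
\end{equation}
Then, for every instance, the closed loop \eqref{sys}, \eqref{r}--\eqref{u} has a global bounded solution, with $|r|<\psi_r$, $|\upsilon|<\ub$ and $|\tx|\le14n^2P_n(\Omega)$.
\item[(ii)] For the nominal instance, every bounded measurable input satisfies
\[
\|\tx\|_\infty\ge\frac{P_n(\Omega)}{22n}\qquad\text{or}\qquad \gl\|\upsilon\|_\infty\ge\frac{U_n(\Omega)}{22n}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
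Put $x(t)=\tx(t/\Omega)$ and $\epsilon=\nu/\Omega$. Throughout this proof, all signals are functions of the scaled time.

(i) Let $m=n-1$ and $R=\psi_{r0}$. Lemma \ref{lem:B}(b) gives $R\le2P_n$. Consider the maximal solution in the domain $|r|<\psi_r$. Since $B_m(D)x=r$,
\begin{equation}\label{dec}
x=z+h*r,
\end{equation}
where $z$ is a free response and $z/E$ satisfies the hypotheses of Lemma \ref{lem:free}. As $|r|\le R(e^{-n^2t}+n^{-2})$, Lemma \ref{lem:norm} gives
\begin{equation}\label{forced}
|h^{(j)}*r|\le\frac R{n^2}\big(\|h^{(j)}\|_\infty+\|h^{(j)}\|_1\big)\le\frac{10R}n\|h^{(j)}\|_2 .
\end{equation}
Here $h^{(j)}$ is the derivative on $(0,\infty)$. Its $\mathcal L^2$ norm is at most $1$ for $j<m$, at most $3m$ for $j=m$, and at most $9m^2$ for $j=n$.

The initial derivatives of $h$ vanish below order $m-1$, while $h^{(m-1)}(0)=1$ and $h^{(m)}(0)=-\tau$. Differentiating \eqref{dec} therefore gives
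\[
x^{(m)}=z^{(m)}+r+h^{(m)}*r,\qquad \dot r=x^{(n)}+\phi,\qquad \phi=\tau r-z^{(n)}-h^{(n)}*r .
\]
Lemma \ref{lem:free}, \eqref{forced} and $|r|\le5R/4$ now yield
\[
|x|\le7n^2R,\qquad |x^{(j)}|\le13n^2R\quad(j\le m),\qquad |\phi|+|\dot\psi_r|\le39n^3R .
\]
Since $\Omega\ge1$ and $\|\boldsymbol\xi\|_{p^*}\le n\max_j|\xi_j|$, we also have
\[
|f+d-\xd^{(n)}|\le13k_ln^3R\Omega^n+\Delta_n,
\]
where $\xd^{(n)}$ is the derivative in the original time. Consequently
\[
|\Omega^n\dot r-g\upsilon|+\Omega^n|\dot\psi_r|\le W:=39n^3(1+k_l)R\Omega^n+\Delta_n<\gl\,\ub .
\]
Choose $\theta\in(|r(0)|/\psi_r(0),1)$ so that $\gl|\upsilon|>W$ whenever $|r|\ge\theta\psi_r$. Then $|r|-\theta\psi_r$ decreases whenever it is nonnegative, so $|r|\le\theta\psi_r$ throughout. The state is bounded and stays away from the boundary of the domain. The solution is therefore global, and the stated bounds hold.

(ii) Let $M=\max(\|x\|_\infty,\|x^{(n)}\|_\infty)$, which we may assume finite. Note that $M\ge E$. By Lemma \ref{lem:B}(b), it suffices to show that $EB_n(\epsilon)\le11nM$. If $\epsilon\le2/n$, this holds because $B_n(\epsilon)\le e^2$. Otherwise define, for $\re s>0$,
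\begin{equation}\label{F}
F(s)=E-(s-\epsilon)\hat x(s).
\end{equation}
The initial conditions $x^{(j)}(0)=E\epsilon^j$ give
\begin{equation}\label{F2}
s^nF(s)=E\epsilon^n-(s-\epsilon)\widehat{x^{(n)}}(s).
\end{equation}
For $\re s\ge1/n$ it follows that
\[
\max(1,|s|^n)|F(s)|\le M(1+n|s-\epsilon|)\le\tfrac43nM|s+\epsilon| .
\]
Thus $F(s)B_n(s-1/n)/(s+\epsilon)$ is bounded and analytic in this half-plane. On the boundary line its modulus is at most $\frac43\sqrt2\,nM$. By the Phragm\'en--Lindel\"of principle, the same bound holds at $s=\epsilon$, where $F=E$. Since $B_n(\epsilon)\le eB_n(\epsilon-1/n)$, we obtain $EB_n(\epsilon)\le\frac83\sqrt2\,e\,nM\le11nM$.
\end{proof}

When the initial funnel width is left free, the unknown drift is what limits the input from below.

\begin{corollary}\label{cor:cat}
Let Assumptions \ref{a1}--\ref{a5} hold with $\nu=1$. Fix $\mu,\psi_\infty>0$ and let $\psi=\psi_0e^{-\mu t}+\psi_\infty$. As $n\to\infty$, both $\inf_{\psi_0>0}\upsilon_n^{\rm full}(\psi)$ and $\inf_{\psi_0>0}\upsilon_n^{\rm af}(\psi)$ equal
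\[
\exp\big(2\mathsf Gn/\pi+O(\ln n)\big)=(1.7916\ldots)^n\,n^{O(1)} .
\]
\end{corollary}
\begin{proof}
For the upper bound, apply Theorem \ref{th:peak}(i) with $\Omega=1$ and $\psi_{r\infty}\le\psi_\infty/(16n)$. By \eqref{dec} and $\|h\|_1\le8n$, the error is at most $\psi_\infty/2$ plus a bounded term that tends to zero uniformly over all instances. Hence one finite $\psi_0$ serves all instances.

For the lower bound, put $k=\min(k_l,1)$ and choose $\varsigma=\pm1$ with $\re(\varsigma i^n)\ge0$. Replace $f$ in \eqref{nom} by $-\varsigma k\xi_1$. Suppose that an input with $|\upsilon|\le\ub$ keeps $x=\tx$ bounded. Then $x^{(n)}$ is bounded too. With $\epsilon=1$, \eqref{F} and \eqref{F2} give
\[
(s^n+\varsigma k)F(s)=E(1+\varsigma k)-(s-1)\gl\hat\upsilon(s).
\]
Let $s=\sigma+i\omega$ with $\sigma=k/(3n)$. Then
\[
|(i\omega)^n+\varsigma k|\ge k|B_n(i\omega)|,\qquad |s^n-(i\omega)^n|\le n\sigma e^{n\sigma}|B_n(i\omega)|\le\tfrac k2|B_n(i\omega)| .
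\]
So $F(s)B_n(s-\sigma)/(s+1)$ has modulus at most $\frac2k(2E+\gl\ub/\sigma)$ on this line. It is bounded in the half-plane to the right of the line, by \eqref{F} and \eqref{F2}. Evaluating it at $s=1$ gives
\[
EB_n(1-\sigma)\le\frac4k\Big(2E+\frac{3n\gl\ub}k\Big).
\]
Lemma \ref{lem:B}(b) completes the proof.
\end{proof}

The main result concerns a funnel that is fixed in advance.

\begin{theorem}\label{th:main}
Let Assumptions \ref{a1}--\ref{a6} hold. As $n\to\infty$, both $\ln\upsilon_n^{\rm full}(\psi)$ and $\ln\upsilon_n^{\rm af}(\psi)$ equal
\begin{equation}\label{law}
n\ln\frac{2n}{\pi T}-\Big(\frac{\pi^2}{12}\,n\ln^2n\Big)^{1/3}+O(n^{1/3}).
\end{equation}
For a suitable constant $K$ and all large $n$, the controller \eqref{r}--\eqref{tune} meets the PPC and the PIC for every instance whenever \eqref{pic} holds. The constant $K$ and the implied constant depend only on the fixed data.
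\end{theorem}

\begin{proof}
Let $m$ be $n-1$ or $n$, and let $\Omega T=\tau-w(\ell\pm K)$ with $K>2$ fixed. By \eqref{tw},
\[
\frac{nw}\tau=\Big(\frac{\pi^2n}{12}\Big)^{1/3}\big(1+O(1/n)\big),
\]
so $n\ln\Omega$ has the expansion \eqref{law}. Also $\Omega/n\to2/(\pi T)$, and $w/\Omega$ lies between two constant multiples of $n^{-2/3}$. The constants $c,C$ below do not depend on $K$, provided that $n$ is large in terms of $K$. By Assumption \ref{a6}, there is $\delta>0$ such that
\begin{equation}\label{trans}
\psi(t)-Ee^{\nu t}\ge c(T-t)\ \text{ on }[0,T],\qquad Ee^{\nu t}-\psi(t)\ge c(t-T)\ \text{ on }[T,T+\delta],
\end{equation}
and $\psi>\frac45\psi(T)$ on $[T,T+\delta]$.

\emph{Upper bound.} Take $m=n-1$ and the bandwidth \eqref{tune}. Since $\nu/\Omega=O(1/n)$, both $P_n(\Omega)$ and $\psi_{r0}$ are bounded. The least $\ub$ allowed by \eqref{pic} therefore has logarithm $n\ln\Omega+O(\ln n)$. Theorem \ref{th:peak}(i) applies, and it remains to verify the PPC.

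Put $T'=\tau/\Omega$ and $\zeta=(\Omega t-\tau)/w$, so that
\[
t-T=\frac w\Omega(\zeta+\ell-K),\qquad T'\to T .
\]
Let $p$ be the Taylor polynomial of $\tx$ of degree $m-1$ at $0$, and put $t'=\min(t,T')$. By \eqref{dec}, \eqref{forced} and Lemma \ref{lem:gate},
\[
\tx(t)=p(t')\big(1-H(\Omega t)\big)+\big(p(t')-p(T')\big)H(\Omega t)+O(n^{-2/3}).
\]
On $[0,T']$ we have $|p|\le Ee^{\nu t}$ and $|\dot p|\le C$. The second term vanishes for $\zeta\ge0$. For $\zeta\le0$, \eqref{front} bounds it by $C(w/\Omega)|\zeta|e^\zeta$. Hence, for every instance and all $t\ge0$,
\begin{equation}\label{key}
|\tx(t)|\le Ee^{\nu t'}|1-H(\Omega t)|+Cn^{-2/3}.
\end{equation}
There are three cases.

If $\zeta\le2-\ell$, then $T-t\ge c(K-2)n^{-2/3}$. By \eqref{front} and \eqref{key}, $|\tx|\le Ee^{\nu t}+Cn^{-2/3}$. By \eqref{trans}, this is less than $\psi(t)$ once $K$ is large enough. Fix such a $K$.

If $2-\ell\le\zeta\le0$, then $|t-T|\le C\ell n^{-2/3}$. The same two estimates give
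\[
|\tx(t)|\le\psi(t)+C\ell n^{-2/3}-E\cA(2-\ell).
\]
By \eqref{Atail}, $\cA(2-\ell)\ge c\,\ell^{-3/4}e^{\sqrt\ell}\,n^{-2/3}$. The negative term dominates for large $n$.

If $\zeta\ge0$, then $t\ge T'\ge T$ and $Ee^{\nu t'}\to\psi(T)$. Lemma \ref{lem:front} and \eqref{Aover} give $|1-H(\Omega t)|\le3/4$ for large $n$. This proves the PPC up to time $T+\delta$. For $t\ge T+\delta$, $\zeta$ tends to infinity uniformly with $n$. The right side of \eqref{key} then tends to zero uniformly, and it is eventually below $\inf\psi$.

\emph{Lower bound.} Now take $m=n$ and $\Omega T=\tau-w(\ell+K)$, with a new constant $K$. Suppose that an input with $\gl|\upsilon|\le\Omega^n$ meets the PPC for the nominal instance. We derive a contradiction for large $K$ and $n$.

Let $y$ solve $B_n(2D/\Omega)y=0$ with $y^{(j)}(0)=E\nu^j$ for $j<n$. The delay of this filter is $2\tau/\Omega$, which tends to $2T$. Lemmas \ref{lem:free}--\ref{lem:gate} give
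\[
\|y\|_\infty\le C,\qquad \|y^{(n)}\|_\infty\le Cn^2(\Omega/2)^n\le\Omega^n,\qquad |y(t)-Ee^{\nu t}|\le Cn^{-2/3}\ \text{ on }[0,3T/2].
\]
Define $z(t)=(y-\tx)(t/\Omega)$ for $t\ge0$ and $z(t)=0$ for $t<0$. Because the initial derivatives of $y$ and $\tx$ agree, $z$ satisfies the hypotheses of Lemma \ref{lem:dom}, with $\|z\|_\infty\le C$ and $\|z^{(n)}\|_\infty\le2$.

Put $t_*=\tau-w\ell=\Omega T+Kw$. Lemma \ref{lem:dom}, \eqref{front} and \eqref{Atail} give
\[
(\chi*z)(t_*)\le C\big(\cA(-\ell)+n^{-2/3}\big)\le Cn^{-2/3}.
\]
On the other hand, for $t\in[t_*-w,t_*]$ we have $t/\Omega\ge T+(K-1)w/\Omega$. The PPC and \eqref{trans} then give $z(t)\ge(c(K-1)-C)n^{-2/3}$. The same lower bound holds for the average $(\chi*z)(t_*)$, which is a contradiction when $K$ is large. Thus $\gl\,\upsilon_n^{\rm full}\ge\Omega^n$ for all large $n$. Together with $\upsilon_n^{\rm full}\le\upsilon_n^{\rm af}$, this proves the theorem.
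\end{proof}

The last theorem shows that no cascade of stable first-order filters can replace the Butterworth filter in \eqref{u}. It uses the fact that $\bar g$ is not fixed in advance.

\begin{theorem}\label{th:real}
Let Assumptions \ref{a1}--\ref{a6} hold with $\nu=0$, and let $0<\eta<1$. The following holds for all large $n$. Apply the law \eqref{u} with any continuous positive $\psi_r$ and with
\[
r=\prod_{j=1}^{n-1}(1+D/a_j)\,\tx,\qquad a_1,\dots,a_{n-1}>0 .
\]
If $|r|<\psi_r$ and the PPC hold at all times for every instance, then $\ub\ge\big((1-\eta)n/T\big)^n$.
\end{theorem}

\begin{proof}
Let $m=n-1$, and let $\bar a$ be the geometric mean of the $a_j$. We first show that $\bar a$ must be large, and then that a large $\bar a$ requires a large input.

Take the nominal instance, but with a constant coefficient $g=\bar g$, and let $\bar g\to\infty$. On a compact time interval, $|r|<\psi_r$ bounds the state independently of $\bar g$. Hence $\dot r=\bar a^{-m}\bar g\upsilon+O(1)$ there. By \eqref{u}, $r$ tends to zero boundedly, and uniformly on compact subsets of $(0,\infty)$. It follows that $\tx$ converges, uniformly on compact intervals, to the free response
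\[
z(t)=E\,\Pr(S>t),
\]
where $S$ is a sum of independent exponential variables with rates $a_j$. The first $m$ derivatives converge uniformly on compact subsets of $(0,\infty)$. In particular, $z\le\psi$.

Fix $t>T$ so close to $T$ that $\psi(t)<E$. For $\lambda>0$, Markov's inequality and the convexity of $x\mapsto\ln(1+e^x)$ give
\[
0<1-\frac{\psi(t)}E\le\Pr(S\le t)\le e^{\lambda t}\prod_j(1+\lambda/a_j)^{-1}\le e^{\lambda t}(1+\lambda/\bar a)^{-m}.
\]
Taking $\lambda=\sqrt m$ gives $\bar a\ge(1-o(1))m/t$. As $t$ can be arbitrarily close to $T$,
\begin{equation}\label{abar}
\bar a\ge(1-o(1))\,n/T,
\end{equation}
uniformly over all tunings that satisfy the hypothesis.

Next put $J=E\bar a^m/2$ and $U=\gl\ub$. We have $z^{(j)}(0)=0$ for $1\le j<m$ and $z^{(m)}(0)=-2J$. Choose a small $t_1>0$ and then a large $\bar g$ so that
\begin{equation}\label{signs}
\tx^{(j)}(t_1)<0\quad(1\le j\le m),\qquad \tx^{(m)}(t_1)<-J,
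\end{equation}
and $\tx(t)>b:=\tx(t_1)$ for $t<t_1$.

Now let $g$ be a smooth monotone function of $\xi_1$ that equals $\bar g$ for $\xi_1\ge b$ and $\gl$ for $\xi_1\le b-\delta'$. This is another instance, and its trajectory is unchanged up to $t_1$. Since $|\tx^{(n)}|\le\bar g\ub$, for small $\delta'$ the error reaches $b-\delta'$ at a time $t_2$ at which the inequalities \eqref{signs} still hold.

For the next $J/U$ units of time, $\tx^{(m)}$ stays negative. The error therefore keeps decreasing, and $g$ stays equal to $\gl$. Taylor's formula gives
\[
-\sup\psi\le\tx(t_2+J/U)\le E-\frac{J^n}{U^m}\Big(\frac1{m!}-\frac1{n!}\Big).
\]
Thus $J^n\le(E+\sup\psi)\,n!\,U^m$, so $\ln U\ge n\ln\bar a-O(\ln n)$. With \eqref{abar}, this proves the claim.
\end{proof}

\section{Comparison and Discussion}

Consider a step of size $E$ from rest and the funnel $\psi_0e^{-\mu t}+\psi_\infty$, with $\psi_\infty<E<\psi_0$. Then $T=\mu^{-1}\ln(\psi_0/(E-\psi_\infty))$. Each amplitude below is written as $(\kappa n/T)^ne^{o(n)}$.

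\begin{center}
\begin{tabular}{lc}
\hline
Amplitude & $\kappa$\\
\hline
Least possible, with full knowledge (Theorem \ref{th:main}) & $2/\pi\approx0.637$\\
Law \eqref{u} with the Butterworth filter (Theorem \ref{th:main}) & $2/\pi$\\
Law \eqref{u} with negative real poles (Theorem \ref{th:real}) & at least $1$\\
Optimal transfer to rest at time $T$ & $4/e\approx1.472$\\
Feasibility condition of \cite{MJ} & at least $3$\\
\hline
\end{tabular}
\end{center}

The fourth row is the classical value $4^{n-1}(n-1)!\,E/T^n$ \cite{Sch}. The fifth comes from Theorem 1 of \cite{MJ}. Its lower bound on $\psi_0$ reads $E<\psi_0(1-\mu/a)^{n-1}$, which forces $a>(n-1)/T$. Its upper bound on $\psi_0$ requires
\[
\gl\ub>\psi_0(2a-\mu)\big((3a-\mu)^{n-1}-(2a-\mu)^{n-1}\big).
\]
The table separates the causes listed in the Introduction. The factor $n^n$ belongs to the problem itself. Real poles cost at least a further $(\pi/2)^{n-o(n)}$. The absence of a model costs at most $e^{O(n^{1/3})}$.

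The effect of the filter is already visible at low order. Consider the motion with $r\equiv0$ that starts from $\tx=E$ with its first $n-2$ derivatives equal to zero. Tune both filters to mean delay $T$, so that $a=m/T$ and $\Omega=\tau/T$, where $m=n-1$. The initial value of $\tx^{(n)}$ is then $Em^{n+1}/T^n$ for the binomial filter and $E\tau^{n+1}/T^n$ for the Butterworth filter. For $n=3,4,5,6$, the ratios are about $4$, $7.6$, $12.9$ and $21.0$.

The results have three limitations. Theorems \ref{th:main} and \ref{th:real} are asymptotic in $n$, and the constants of Theorem \ref{th:peak} are too generous for sizing a low-order actuator. The expansion \eqref{law} does not show that the ratio of the two thresholds is bounded. Finally, the Butterworth response overshoots zero, which a symmetric PPC allows; constraints that forbid overshoot are not covered.

\section{Conclusion}

For unknown Lipschitz systems of the form \eqref{sys} and a fixed funnel with a transversal first crossing, the logarithm of the least worst-case input has been determined up to $O(n^{1/3})$. An approximation-free controller with one Butterworth filtered error attains this value. For steps from rest and an unknown upper bound on the control coefficient, the same law with negative real poles does not. It remains open whether the ratio $\upsilon_n^{\rm af}/\upsilon_n^{\rm full}$ is bounded, and what the corresponding law is when overshoot is forbidden.

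\appendices
\section{Properties of the Airy Integral}

The following standard facts are taken from \cite[Ch.~9]{DLMF}. The function $\Ai$ is positive on $[0,\infty)$, so $\cA$ is positive and increasing on $(-\infty,0]$. Also $\cA(0)=1/3$, $\cA(\zeta)\to1$ as $\zeta\to\infty$, and
\begin{equation}\label{Atail}
\cA(-x)\sim\frac{\exp(-\frac23x^{3/2})}{2\sqrt\pi\,x^{3/4}}\qquad(x\to\infty).
\end{equation}
Integrating $\Ai(-\zeta)=\frac1\pi\int_0^\infty\cos(y\zeta-y^3/3)\,dy$ and matching the value at $\zeta=0$ gives
\begin{equation}\label{Aint}
\cA(\zeta)=\frac12+\frac1\pi\int_0^\infty\frac{\sin(y\zeta-y^3/3)}y\,dy .
\end{equation}
Finally,
\begin{equation}\label{Aover}
|1-\cA(\zeta)|\le0.74\qquad(\zeta\ge0).
\end{equation}
To see this, note that $\Ai(-\zeta)$ solves $y''+\zeta y=0$. Since the coefficient increases, Sturm comparison shows that the areas of its successive lobes decrease \cite{Makai}. Its first two zeros are $2.3381\ldots$ and $4.0879\ldots$, and its modulus between them is below $0.42$. The alternating series bound therefore gives \eqref{Aover} from the first zero onward. Before that zero, $\cA$ increases from $1/3$.

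\begin{thebibliography}{99}
\bibitem{IRS} A. Ilchmann, E. P. Ryan, and C. J. Sangwin, ``Tracking with prescribed transient behaviour,'' \emph{ESAIM Control Optim. Calc. Var.}, vol. 7, pp. 471--493, 2002.
\bibitem{BR08} C. P. Bechlioulis and G. A. Rovithakis, ``Robust adaptive control of feedback linearizable MIMO nonlinear systems with prescribed performance,'' \emph{IEEE Trans. Autom. Control}, vol. 53, pp. 2090--2099, 2008.
\bibitem{BR14} C. P. Bechlioulis and G. A. Rovithakis, ``A low-complexity global approximation-free control scheme with prescribed performance for unknown pure feedback systems,'' \emph{Automatica}, vol. 50, pp. 1217--1226, 2014.
\bibitem{Berger} T. Berger, ``Input-constrained funnel control of nonlinear systems,'' arXiv:2202.05494, 2022.
\bibitem{TB26} P. S. Trakas and C. P. Bechlioulis, ``Output feedback adaptive performance control,'' arXiv:2608.15758, 2026.
\bibitem{Ni26} J. Ni, X. Huang, G. A. Rovithakis, and Y. Yan, ``Low-complexity control under input saturation and performance constraints: A bidirectional modification scheme,'' arXiv:2609.00827, 2026.
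\bibitem{HIR} N. Hopfe, A. Ilchmann, and E. P. Ryan, ``Funnel control with saturation: Nonlinear SISO systems,'' \emph{IEEE Trans. Autom. Control}, vol. 55, pp. 2177--2182, 2010.
\bibitem{LT} D. Liberzon and S. Trenn, ``The bang-bang funnel controller for uncertain nonlinear systems with arbitrary relative degree,'' \emph{IEEE Trans. Autom. Control}, vol. 58, pp. 3126--3141, 2013.
\bibitem{MJ} P. K. Mishra and P. Jagtap, ``Approximation-free prescribed performance control with prescribed input constraints,'' arXiv:2210.06038, 2022.
\bibitem{MJ25} P. K. Mishra and P. Jagtap, ``Approximation-free control for unknown systems with performance and input constraints,'' \emph{IEEE Trans. Autom. Control}, vol. 70, pp. 3417--3424, 2025.
\bibitem{SL} J.-J. E. Slotine and W. Li, \emph{Applied Nonlinear Control}. Prentice Hall, 1991.
\bibitem{SK} H. J. Sussmann and P. V. Kokotovi\'c, ``The peaking phenomenon and the global stabilization of nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 36, pp. 424--440, 1991.
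\bibitem{PS} B. T. Polyak and G. Smirnov, ``Large deviations for non-zero initial conditions in linear systems,'' \emph{Automatica}, vol. 74, pp. 297--307, 2016.
\bibitem{Sch} I. J. Schoenberg, ``The perfect B-splines and a time-optimal control problem,'' \emph{Israel J. Math.}, vol. 10, pp. 261--274, 1971.
\bibitem{SC} I. J. Schoenberg and A. Cavaretta, ``Solution of Landau's problem concerning higher derivatives on the half line,'' Report 1050, Mathematics Research Center, Univ. of Wisconsin, 1970.
\bibitem{But} S. Butterworth, ``On the theory of filter amplifiers,'' \emph{Experimental Wireless and the Wireless Engineer}, vol. 7, pp. 536--541, 1930.
\bibitem{KS} H. Kwakernaak and R. Sivan, \emph{Linear Optimal Control Systems}. Wiley, 1972.
\bibitem{Bode} H. W. Bode, \emph{Network Analysis and Feedback Amplifier Design}. Van Nostrand, 1945.
\bibitem{Bri} L. Brillouin, \emph{Wave Propagation and Group Velocity}. Academic Press, 1960.
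\bibitem{Kal} G. A. Kalyabin, ``Best extension operators for Sobolev spaces on the half-line,'' \emph{Funct. Anal. Appl.}, vol. 36, pp. 106--113, 2002.
\bibitem{Stein} E. M. Stein, \emph{Harmonic Analysis}. Princeton Univ. Press, 1993.
\bibitem{DLMF} F. W. J. Olver, D. W. Lozier, R. F. Boisvert, and C. W. Clark, Eds., \emph{NIST Handbook of Mathematical Functions}. Cambridge Univ. Press, 2010.
\bibitem{Makai} E. Makai, ``On a monotonic property of certain Sturm--Liouville functions,'' \emph{Acta Math. Acad. Sci. Hungar.}, vol. 3, pp. 165--172, 1952.
\end{thebibliography}
\end{document}
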